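# A COMPARISON INEQUALITY FOR FLOWS IN NETWORKS WITH MULTIPLE SINKS, WITH APPLICATIONS TO POLYMATROID APPROXIMATION AND STOCHASTIC ALLOCATION

Claude

*Autonomous unpublished manuscript*

The feasible supply vectors of a capacitated network with $n$ sinks form a polymatroid. We show that the converse fails by a polynomial factor: for all large $n$ there is a matroid on $n$ elements that no network, of *any* size and with *any* capacities, approximates within a factor smaller than $(n/\log_2 n)^{1/3}/250$. The proof rests on a new inequality for the expected maximal flow into a random set of sinks. The inequality also shows that pairwise independent, nondecreasing concave returns at the sinks earn at least one sixth of the expected optimum attainable under any dependence. Finally, for independently selected sinks and fixed $\epsilon$, it gives one polynomial list of scenarios that estimates the expected maximal flow within a factor $1\pm\epsilon$ in all networks at once.

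---

In a capacitated network with several sinks, the maximal flow $v(A)$ into a set of sinks $A$ is the rank function of a polymatroid (Megiddo 1974). Federgruen and Groenevelt (1986) use this fact to optimize concave objectives by marginal allocation. They also show that many resource allocation models, including those with tree-structured and bipartite constraints, are special cases of the network model. In this paper we ask how general that model is. Can every polymatroid be approximated by a sufficiently large network? If not, what do networks satisfy beyond submodularity?

Define the *distortion* $\alpha(f)$ of a polymatroid rank function $f$ as the infimum of the numbers $\alpha$ for which some network satisfies

$$v(A)\le f(A)\le \alpha\, v(A)\quad\text{for all } A. \tag{1}$$

Equivalently, the polymatroid lies between the network's supply region and $\alpha$ times that region. We construct matroids on $n$ elements with distortion $\Omega((n/\log n)^{1/3})$. We also show that the largest distortion of a matroid of rank $r$ is $\Theta(r)$. Thus, in the worst case, no network improves by more than a constant factor on a single bottleneck arc. Because the size of the network is unrestricted, these bounds extend to continuous flows with gains and nonnegative costs.

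Earlier negative results concern either exact representations or small ones. Živný, Cohen and Jeavons (2009) exhibit a submodular function of four variables that has no exact representation by minimum cuts. Balcan and Harvey (2018) show by counting that descriptions of polynomial length cannot approximate all matroids within $n^{1/3-\epsilon}$. Bipartite networks have short approximate descriptions (Badanidiyuru et al. 2012), so their worst-case factor is $\Omega(n^{1/3}/\log^2 n)$. It is $O(\sqrt n\log n)$ by a theorem of Goemans et al. (2009); see Devanur et al. (2013) for both deductions. Counting does not settle the case of general networks, for which the reduction of Hagerup et al. (1998) leaves doubly exponentially many nodes. We know of no earlier published lower bound on $\alpha(f)$ that grows with $n$.

Our bounds follow from a property of networks that fails for general polymatroids. Compare the expected flow into a random set of sinks with the largest expected flow allowed by given inclusion probabilities. We prove that, up to a factor 3, the worst network for this comparison has a single bottleneck arc.

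This property has two further applications.

(i) For any polymatroid, independent selection attains a fraction $1-1/e$ of the largest expected rank possible with the same inclusion probabilities (Calinescu et al. 2007, Agrawal et al. 2012). Under *pairwise* independence, a constant fraction survives for rank one (Caragiannis et al. 2021) and for several classes of matroids, including laminar, graphic and transversal ones (Gupta et al. 2024). It does not survive for all matroids (Dughmi, Kalayci and Patel 2024). We obtain the fraction $1/6$ for all capacitated networks.

(ii) Adamczyk, Ueltzen and Vondrák (2026) give distributions of polynomial support that approximate the expectation of every nonnegative submodular function at a uniformly random set. For networks, we obtain relative error $\epsilon$ with *arbitrary* independent inclusion probabilities, however small. The construction is deterministic, uses $(n+1)^{O(\epsilon^{-4})}$ scenarios, and does not depend on the network.

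Section 1 proves the basic inequality. Section 2 reduces several related models to the basic one. Section 3 constructs the matroids of large distortion, and Section 4 treats allocation under uncertainty.

## 1. Model and Basic Inequality

Let $G=(N,E)$ be a finite directed network with source $s$, a set $T\subseteq N\setminus\{s\}$ of $n$ sinks, and real capacities $u_{ij}\ge 0$. Several capacitated sources can be merged into one in the usual way. Let $u(X)$ be the total capacity of the arcs entering $X\subseteq N$. The maximal flow into $A\subseteq T$ is

$$v(A)=\min\{u(X): A\subseteq X\subseteq N\setminus\{s\}\}. \tag{2}$$

We call any function of the form (2) a *network function*. We sometimes use arcs of infinite capacity. In each such case $v(T)$ is finite, so a large finite capacity gives the same function. For a vector $p$ we write $p(P)=\sum_{t\in P}p_t$.

**Theorem 1.** *Let $A$ be a random subset of $T$, let $p\in\mathbf R_+^T$, and let $\kappa,b>0$. Assume that for all $P\subseteq T$,*

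$$\Pr[A\cap P\ne\varnothing]\le b\quad\Longrightarrow\quad p(P)\le\kappa\Pr[A\cap P\neq\varnothing]. \tag{3}$$

*Let $B$ be any random subset of $T$ with $\Pr[t\in B]\le p_t$ for all $t$. Then every network function satisfies*

$$\mathbf E\,v(B)\le(\kappa+2/b)\,\mathbf E\,v(A).$$

The proof builds a cut for $B$ out of minimum cuts for the outcomes of $A$. Each node is labeled with the set of outcomes whose cuts contain it, and a random monotone rule is applied to the labels. This way of transforming cuts underlies the work of Živný, Cohen and Jeavons and of Makarychev and Makarychev (2016). The difficulty is to find a rule that seldom separates similar labels. Ours uses a closure operation of the kind introduced by Hrushovski (1993), together with the lattice argument of Topkis (1978).

Let $c=\kappa+2/b$. Let $\Omega$ be the collection of values that $A$ takes with positive probability, and let $\mu$ be the distribution of $A$. For $Y\subseteq\Omega$ define

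$$K(Y)=\{t\in T:\text{ every }\omega\in\Omega\text{ with }t\in\omega\text{ belongs to }Y\},\qquad h(Y)=p(K(Y)).$$

We have $K(Y\cap Y')=K(Y)\cap K(Y')$ and $K(Y\cup Y')\supseteq K(Y)\cup K(Y')$. Hence $h$ is nondecreasing and supermodular, and

$$\delta_\sigma(Y)=c\,\mu(Y)-\sigma h(Y)$$

is submodular for each $\sigma\in[0,1]$.

If $A$ meets $K(Y)$, then $A\in Y$. Thus (3) gives $h(Y)\le\kappa\mu(Y)$ whenever $\mu(Y)\le b$. In particular, $h(\varnothing)=0$ and

$$\delta_\sigma(Y)\ge(2/b)\,\mu(Y)\quad\text{if }\mu(Y)\le b. \tag{4}$$

For $W\subseteq\Omega$ let

$$d_\sigma(W)=\min\{\delta_\sigma(Y):W\subseteq Y\subseteq\Omega,\ \mu(Y)\le b\}, \tag{5}$$

with $d_\sigma(W)=\infty$ if $\mu(W)>b$. Let $D(W)=\min\{1,d_1(W)\}$. The function $D$ is nondecreasing, and $D(\varnothing)=0$. We call $W$ *light* if $D(W)<1$.

**Lemma 1.** *Let $W\subseteq W'$ be light and let $0\le\sigma\le1$.*

(a) *Every minimizer $Y$ in (5) has $\mu(Y)<b/2$.*

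(b) *There is a unique smallest minimizer $Y_\sigma(W)$, and $Y_\sigma(W)\subseteq Y_\sigma(W')$.*

(c) $\displaystyle D(W)+\int_0^1h(Y_\sigma(W))\,d\sigma=c\,\mu(W).$

**Proof.** (a) For $\sigma=1$ this follows from (4) and $d_1(W)<1$. For $\sigma<1$, let $Y'$ be a minimizer for the parameter value 1. Add the inequalities $\delta_\sigma(Y)\le\delta_\sigma(Y')$ and $\sigma\delta_1(Y')\le\sigma\delta_1(Y)$. The terms in $h$ cancel, leaving $\mu(Y)\le\mu(Y')<b/2$.

(b) Let $Y$ and $Y'$ be minimizers for $W$ and $W'$. Then $Y\cap Y'$ is feasible for $W$, and by (a), $Y\cup Y'$ is feasible for $W'$. Submodularity forces both to be minimizers. Taking $W'=W$ shows that a smallest minimizer exists. In general, $Y_\sigma(W)\cap Y_\sigma(W')$ is a minimizer for $W$, which proves the inclusion.

(c) As a function of $\sigma$, $d_\sigma(W)$ is the minimum of finitely many affine functions. Its derivative is $-h(Y_\sigma(W))$, except at finitely many points. Integrate from $d_0(W)=c\mu(W)$ to $d_1(W)=D(W)$. ∎

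Now draw $\sigma$ and $\tau$ uniformly from $(0,1)$, independently of each other and of $B$. Set $\chi(W)=1$ if

$$D(W)>\tau,\qquad\text{or}\qquad W\text{ is light and }B\cap K(Y_\sigma(W))\ne\varnothing,$$

and set $\chi(W)=0$ otherwise. Every set that is not light receives the value 1. Together with Lemma 1(b), this shows that $\chi$ is nondecreasing.

**Lemma 2.** *For all $W,W'\subseteq\Omega$,*

$$\Pr[\chi(W)=0,\ \chi(W')=1]\le c\,\mu(W'\setminus W). \tag{6}$$

**Proof.** Since $\chi$ is nondecreasing, we may replace $W'$ by $W\cup W'$ and assume $W\subseteq W'$. If $W$ is not light, the left side is zero.

Suppose both sets are light. The event in (6) requires either that $D(W)\le\tau<D(W')$, or that $B$ meets $K(Y_\sigma(W'))\setminus K(Y_\sigma(W))$. By Lemma 1(b), its probability is at most

$$D(W')-D(W)+\int_0^1\big[h(Y_\sigma(W'))-h(Y_\sigma(W))\big]\,d\sigma .$$

By Lemma 1(c), this equals $c\mu(W'\setminus W)$.

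Finally, suppose $W$ is light and $W'$ is not. The event requires $\tau\ge D(W)$, so its probability is at most $1-D(W)$. Let $Y=Y_1(W)\cup W'$. If $\mu(Y)\le b$, then

$$1\le d_1(W')\le\delta_1(Y)\le D(W)+c\mu(W'\setminus W),$$

because $h$ is nondecreasing. If $\mu(Y)>b$, Lemma 1(a) gives $\mu(W'\setminus W)>b/2$, and the right side of (6) exceeds 1. ∎

**Proof of Theorem 1.** For each $\omega\in\Omega$ choose a set $X_\omega$ attaining $v(\omega)$ in (2). Give node $i$ the label $W_i=\{\omega:i\in X_\omega\}$. Then

$$\mathbf E\,v(A)=\sum_{(i,j)\in E}u_{ij}\,\mu(W_j\setminus W_i).$$

Let $X=\{i:\chi(W_i)=1\}$. Every sink $t$ belongs to $K(W_t)$, so $B\subseteq X$. Also $W_s=\varnothing$, $Y_\sigma(\varnothing)=\varnothing$ and $h(\varnothing)=0$, so $s\notin X$ with probability one. By (2) and Lemma 2,

$$\mathbf E\,v(B)\le\mathbf E\,u(X)\le c\sum_{(i,j)\in E}u_{ij}\,\mu(W_j\setminus W_i)=c\,\mathbf E\,v(A).\qquad∎$$

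For $p\in[0,1]^T$, let $v^+(p)$ be the largest value of $\mathbf E\,v(B)$ subject to $\Pr[t\in B]\le p_t$ for all $t$. A *single-bottleneck* network has one unit arc out of the source, feeding a set of sinks $P$. Its network function is 1 on the sets that meet $P$ and 0 elsewhere, and $v^+(p)=\min\{1,p(P)\}$.

**Corollary 1.** *Let $\beta>0$. If $\mathbf E\,v(A)\ge\beta v^+(p)$ for all single-bottleneck networks, then $\mathbf E\,v(A)\ge(\beta/3)v^+(p)$ for all networks.*

**Proof.** Condition (3) holds with $\kappa=1/\beta$ and any positive $b<\beta$. Let $b$ tend to $\beta$. ∎

**Corollary 2.** *Assume that*

$$\Pr[t\in A]=q_t,\qquad\Pr[t\in A,\ t'\in A]\le q_tq_{t'}\quad(t\ne t'). \tag{7}$$

*Let $L>0$ and $\Pr[t\in B]\le Lq_t$ for all $t$. Then every network function satisfies*

$$\mathbf E\,v(B)\le(\sqrt L+\sqrt2)^2\,\mathbf E\,v(A).$$

**Proof.** Let $\pi=\Pr[A\cap P\neq\varnothing]$. By the Cauchy–Schwarz inequality,

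$$q(P)^2\le\pi\,\mathbf E|A\cap P|^2\le\pi\,[q(P)+q(P)^2].$$

Hence $\pi\le b<1$ implies $q(P)\le\pi/(1-b)$. Apply Theorem 1 with $p=Lq$, $b=\sqrt2/(\sqrt L+\sqrt2)$ and $\kappa=L/(1-b)$. ∎

For $L=1$ the factor is $3+2\sqrt2<6$. For large $L$ it is $(1+o(1))L$, which is what Section 4 will need.

## 2. Related Network Models

Theorem 1 places no limit on the size of the network. It therefore covers any model that can be expanded into an ordinary network, even an exponentially large one.

**Lemma 3.** (a) *Nonnegative linear combinations of network functions are network functions.*

(b) *If $v$ is a network function and $U\subseteq T$, then so is $A\mapsto v(A\cup U)-v(U)$.*

**Proof.** (a) Scale the capacities and join the networks at their sources. For each $t$, add a new sink with an infinite arc from every copy of $t$.

(b) Let $u'$ denote the residual capacities for a maximal flow into $U$. Then $u'(X)=u(X)-v(U)$ whenever $U\subseteq X\subseteq N\setminus\{s\}$. A minimum cut $X_0$ for $U$ has $u'(X_0)=0$, so $u'(X\cup X_0)\le u'(X)$ for all $X$. In (2) for the residual network we may therefore require $X\supseteq U$. The minimum is then $v(A\cup U)-v(U)$. ∎

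### Gains and Costs

Let each arc $e$ have a finite capacity $u_e$, a gain $g_e>0$ and a unit cost $c_e\ge0$. Let sink $t$ pay $\rho_t>0$ per unit received. Define $v(A)$ as the optimal value of the linear program

$$\begin{aligned}\text{maximize}\quad&\sum_{t\in A}\rho_tz_t-\sum_{e}c_ex_e\\ \text{subject to}\quad&z_i+\sum_{e=(i,j)}x_e\le\sum_{e=(j,i)}g_ex_e,\quad i\ne s;\\ &0\le x\le u;\quad z\ge0;\quad z_i=0\ \text{ for } i\notin A.\end{aligned} \tag{8}$$

Gains arise, for example, in the allocation model of Luss and Gupta (1975). Parallel arcs accommodate nondecreasing, piecewise linear convex costs. The next proof uses the layering of node potentials found in Ishikawa (2003) and Ahuja, Hochbaum and Orlin (2004).

**Proposition 1.** *The optimal value of (8) is a network function of $A$.*

**Proof.** By linear programming duality,

$$v(A)=\min\Big\{\sum_{e=(i,j)}u_e(g_ey_j-y_i-c_e)^+:\ y\ge0,\ y_s=0,\ y_t\ge\rho_t\ (t\in A)\Big\}. \tag{9}$$

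Choose one minimizer for each $A$. Let $\Lambda$ be the finite set consisting of their positive coordinates and the prices $\rho_t$.

Create a node $(i,a)$ for each $i\ne s$ and $a\in\Lambda$, with infinite arcs from $(i,a)$ to $(i,a')$ for $a<a'$. The cuts that avoid these arcs are the sets $X_y=\{(i,a):a\le y_i\}$, where $y$ has entries in $\Lambda\cup\{0\}$. Attach a new sink $t$ by an infinite arc from $(t,\rho_t)$. This enforces $y_t\ge\rho_t$ for $t\in A$.

For each $e=(i,j)$ with $j\ne s$ and each real $w\ge0$, define an arc as follows.

- Its head is $(j,a')$, where $a'$ is the least element of $\Lambda$ with $g_ea'-c_e>w$. If there is no such element, there is no arc.
- Its tail is $(i,a)$, where $a$ is the least element of $\Lambda$ exceeding $w$. If there is no such element, or if $i=s$, the tail is $s$.

Only finitely many distinct arcs arise. Give each a capacity equal to $u_e$ times the length of the set of $w$ that produce it. The arc for $w$ enters $X_y$ exactly when $y_i\le w<g_ey_j-c_e$. Hence the capacity of $X_y$ is the objective in (9). ∎

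### Concave Objectives

Return to the basic model, now with integer capacities. Let $Z$ be the set of feasible integer supply vectors. A *return function* is a nondecreasing concave function $r_t$ on the nonnegative integers with $r_t(0)=0$. Let

$$\mathrm{OPT}(r)=\max\Big\{\sum_t r_t(z_t):z\in Z\Big\},\qquad \hat v(d)=\max\{z(T):z\in Z,\ z\le d\}.$$

Let $d_t(\lambda)$ count the integers $j\in\{1,\dots,v(T)\}$ with $r_t(j)-r_t(j-1)>\lambda$. Then

$$\mathrm{OPT}(r)=\int_0^\infty\hat v(d(\lambda))\,d\lambda. \tag{10}$$

Indeed, every $z\in Z$ has $\sum_tr_t(z_t)=\int_0^\infty\sum_t\min\{z_t,d_t(\lambda)\}\,d\lambda$, which is at most the right side of (10). The marginal allocation algorithm attains equality. Once it has considered all units with marginal return above $\lambda$, it holds a maximal feasible vector below $d(\lambda)$. In a polymatroid every such vector has total $\hat v(d(\lambda))$.

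To express $\hat v$ by a network function, add nodes $[t,1],\dots,[t,v(T)]$ for each sink $t$. Join $t$ to each of them by a unit arc, and join $[t,j]$ to $[t,j+1]$ by an infinite arc. Take these nodes as the sinks of the *expanded network*. The maximal flow into a set $B$ of them is $\hat v(d)$, where $d_t$ is the largest $j$ with $[t,j]\in B$, or 0 if there is none.

## 3. Polymatroids Far from All Networks

**Theorem 2.** (a) *For every sufficiently large $n$, some matroid on $n$ elements has distortion at least $(n/\log_2n)^{1/3}/250$.*

(b) *If $n$ is the square of a prime, an explicit linear matroid on $n$ elements has distortion at least $\lfloor n^{1/4}\rfloor/12$.*

(c) *For every $r\ge2$, some linear matroid of rank $r$ has distortion at least $(r-1)/12$. Every matroid of rank $r$ has distortion at most $r$.*

All three lower bounds use the same observation. If $\mathbf E\,v(B)\le c\,\mathbf E\,v(A)$ for every network function, then (1) gives

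$$\alpha(f)\ge\frac{\mathbf E f(B)}{c\,\mathbf E f(A)}. \tag{11}$$

We begin with the two algebraic examples. The one in (c) is of the type used by Dughmi, Kalayci and Patel.

**Proof of (b).** Let $n=\ell^2$, $T=\mathbf F_\ell^2$ and $d=\lfloor\sqrt\ell\rfloor$. Consider the polynomials in two variables with degree less than $d$ in each variable. Let $f(P)$ be the dimension of the space of their restrictions to $P$.

Let $A$ be a uniformly random nonvertical line. It satisfies (7) with $q_t=1/\ell$. On such a line the polynomials restrict to degree at most $2d-2$, so $f(A)<2d$.

Let $B$ be a uniformly random translate of a $d\times d$ grid. Then $\Pr[t\in B]=d^2/\ell^2\le1/\ell$, and $f(B)=d^2$ by interpolation. Corollary 2 and (11) give $\alpha(f)\ge d/12$. ∎

**Proof of (c).** Take a prime $\ell>r$ and let $T=\{1,\dots,r\}\times\mathbf F_\ell^r$. The rank of a set is the dimension spanned by its second components. Draw $x,y\in\mathbf F_\ell^r$ uniformly and independently. With $e^i$ the $i$th unit vector, let

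$$A=\{(i,x+iy):1\le i\le r\},\qquad B=\{(i,x+e^i):1\le i\le r\}.$$

Both sets have inclusion probabilities $\ell^{-r}$, and $A$ satisfies (7). Since $f(A)\le2$ and $f(B)\ge r-1$, Corollary 2 and (11) give the lower bound. For the upper bound, use the single-bottleneck network that feeds all elements of rank one. ∎

**Proof of (a).** We use a version of the matroids of Balcan and Harvey. Throughout, $n$ is large. Put

$$L=\lceil\log_2n\rceil,\qquad M=\lceil3(n^2L)^{1/3}\rceil,\qquad m=\lceil(n/L)^{1/3}\rceil,\qquad p=3L/M,\qquad k=\lfloor np\rfloor.$$

Then $M\le n$, $p\sim(L/n)^{2/3}$, $k\sim(nL^2)^{1/3}$ and $k\le Lm$.

Let each sink draw $3L$ labels from $\{1,\dots,M\}$, all uniformly and independently. Let $A_i$ be the set of sinks that have label $i$. For a set of labels $J$, let $n_t(J)$ count the $i\in J$ with $t\in A_i$. We claim that the following properties hold with probability tending to one.

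(P1) For every nonempty $J$ with $|J|\le M/4$, fewer than $4|J|/(3L)$ sinks have all their labels in $J$.

(P2) For every $J$ with $|J|\le2m$, we have $\sum_t(n_t(J)-1)^+\le5L|J|$.

(P3) At least half of the $k$-element sets $P\subseteq T$ satisfy $|P\cap A_i|\le5L$ for all $i$.

For (P1), fix $j=|J|$ and put $\rho=j/M\le1/4$ and $g=\lceil4j/(3L)\rceil$. We have $\binom Mj\le(e/\rho)^j\le\rho^{-2j}\le\rho^{-3Lg/2}$. The probability of a violation of size $j$ is therefore at most

$$\binom Mj n^g\rho^{3Lg}\le(n\rho^{3L/2})^g\le(n2^{-3L})^g\le n^{-2}.$$

There are at most $n$ values of $j$.

For (P2), fix $J$ of size $j\le2m$. The numbers $n_t(J)$ are bounded by independent binomial variables $\xi_t$ with mean $jp\le1$. For nonnegative integers $\xi$ we have $2^{(\xi-1)^+}\le2^\xi-\xi$. Hence

$$\mathbf E\,2^{(\xi_t-1)^+}\le e^{jp}-jp\le1+(jp)^2.$$

By Markov's inequality, a violation of size $j$ has probability at most $M^j\exp(nj^2p^2)\,2^{-5Lj}$. Now $M\le2^L$ and $njp^2\le(2+o(1))L\le3L\ln2$. The probability is thus at most $2^{-Lj}$, and the sum over $j\ge1$ tends to zero.

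For (P3), a fixed $k$-element set violates the condition with probability at most $M(kp)^{5L}$. This tends to zero because $kp$ does. Markov's inequality completes the proof of the claim.

Fix labels satisfying (P1)–(P3). For $Y\subseteq T$ define

$$\phi(Y,J)=|Y|+10L|J|-\sum_{i\in J}|Y\cap A_i|.$$

Each incidence $t\in A_i$ contributes minus the product of the indicators of $t\in Y$ and $i\in J$. Hence $\phi$ is submodular in the pair $(Y,J)$. For $|J|\le2m$, property (P2) gives

$$\phi(Y,J)=10L|J|+\sum_{t\in Y}(1-n_t(J))\ \ge\ 5L|J|+\Big|Y\setminus\bigcup_{i\in J}A_i\Big|. \tag{12}$$

Let

$$f(P)=\min\Big\{5Lm,\ \min\{\phi(Y,J):Y\supseteq P,\ |J|\le2m\}\Big\}.$$

This function is integer valued and nondecreasing, with $0\le f(P)\le|P|$. To check submodularity, take two sets $P$ and $P'$. If either has value $5Lm$, monotonicity gives the required inequality. Otherwise, (12) shows that their minimizing pairs have $|J|,|J'|<m$. The union and intersection of these pairs are then feasible for $P\cup P'$ and $P\cap P'$, and the submodularity of $\phi$ applies. Thus $f$ is the rank function of a matroid.

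Let $A=A_i$ for a uniformly random $i$. Then $f(A)\le\phi(A_i,\{i\})=10L$.

Let $B$ be a uniformly random $k$-element set, so that $\Pr[t\in B]\le p$. If a $k$-element set $P$ satisfies the condition in (P3), then (12) gives $\phi(Y,J)\ge k$ for every feasible pair, and so $f(P)=k$. Hence $\mathbf E f(B)\ge k/2$.

It remains to verify (3). Let $J$ be the set of labels drawn by the members of a set $P$. Then $\Pr[A\cap P\ne\varnothing]=|J|/M$. If this is at most $1/4$, property (P1) gives $p|P|\le4|J|/M$. Theorem 1 therefore applies with $\kappa=4$, $b=1/4$ and $c=12$. By (11),

$$\alpha(f)\ge\frac{k}{240L}=\frac{1-o(1)}{240}\,(n/\log_2n)^{1/3}.\qquad∎$$

By Proposition 1, the same lower bounds hold for approximation by the values of (8).

They also hold for any function $g$ obtained by minimizing a submodular quadratic polynomial over auxiliary binary variables. Up to a constant, such a polynomial is a cut capacity, with a node $s$ fixed outside the cut and a node $s'$ fixed inside it (Kolmogorov and Zabih 2004). Suppose $g\le f\le\alpha g$. Since $f$ is nondecreasing, $\bar g(A)=\min_{A'\supseteq A}g(A')$ satisfies the same inequalities, and $\bar g(\varnothing)=0$. Hence $\bar g(A)=v(A\cup\{s'\})-v(\{s'\})$, which is a network function by Lemma 3(b). The non-representability result of Živný, Cohen and Jeavons thus strengthens to a polynomial lower bound on approximation.

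We do not determine the optimal exponent of $n$ here, nor the best constants in Corollaries 1 and 2.

## 4. Allocation under Uncertainty

Suppose the return functions are random and are observed before the allocation is made. In the lease model of Federgruen and Groenevelt, for instance, a parcel with value $V_t$ and $F_t$ outside filers returns $V_tz/(z+F_t)$. The quantity $\mathbf E\,\mathrm{OPT}(r)$ is then the value of a future drawing whose parcels have not yet been appraised.

### Pairwise Independent Returns

**Theorem 3.** *In a network with integer capacities, let the random return functions $r_t$, $t\in T$, be pairwise independent. Let $r'_t$, $t\in T$, have the same individual distributions and an arbitrary joint distribution. Then*

$$\mathbf E\,\mathrm{OPT}(r')\le(3+2\sqrt2)\,\mathbf E\,\mathrm{OPT}(r).$$

**Proof.** Fix $\lambda$. In the expanded network of Section 2, let $A=\{[t,d_t(\lambda)]:d_t(\lambda)>0\}$, and define $B$ from $r'$ in the same way. These sets have the same inclusion probabilities. Two nodes belonging to the same sink are never both in $A$, and two nodes belonging to different sinks lie in $A$ independently. Thus (7) holds. Corollary 2 gives

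$$\mathbf E\,\hat v(d'(\lambda))\le(3+2\sqrt2)\,\mathbf E\,\hat v(d(\lambda)).$$

Integrate over $\lambda$ and use (10). ∎

### A Universal List of Scenarios

Let $R$ contain each sink $t$ independently with rational probability $p_t$, and let $0<\epsilon<1$. The following procedure replaces the $2^n$ outcomes of $R$ by a short list.

**Scenario Algorithm (SA)**

1. Set $k:=\lceil4/\epsilon\rceil$ and $m:=2k^4$.
2. For each $t$, choose a rational $q_t\in[0,1]$ with $(1-1/k)p_t\le1-e^{-mq_t}\le p_t$.
3. Find a distribution satisfying (7) with at most $(n+1)^2$ outcomes.
4. List all $m$-tuples $(A_1,\dots,A_m)$ of these outcomes, with their product probabilities. The scenario for a tuple is $S:=A_1\cup\dots\cup A_m$.

Step 2 can be carried out by bisection, since $1-e^{-m}>1-1/k$.

For Step 3 we use the method of Koller and Megiddo (1994). Introduce the sinks one at a time, each independently of its predecessors. After each introduction, pass to a basic feasible solution of the linear equations that fix the total probability and the probabilities of all singletons and pairs. There are at most $1+n+\binom n2$ equations, and hence at most that many outcomes. For fixed $\epsilon$, the SA therefore runs in deterministic polynomial time.

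**Theorem 4.** *The SA produces at most $(n+1)^{4k^4}$ scenarios, and every network function on $T$ satisfies*

$$(1-\epsilon)\,\mathbf E\,v(R)\le\mathbf E\,v(S)\le(1+\epsilon)\,\mathbf E\,v(R).$$

**Proof.** For $x\ge0$, let $R_x$ contain each $t$ independently with probability $1-e^{-xq_t}$. The union of independent copies of $R_x$ and $R_y$ is distributed as $R_{x+y}$. Let $A,A_1,A_2,\dots$ be independent draws from the distribution in Step 3, and put

$$F(x)=\mathbf E\,v(R_x),\qquad H(j)=\mathbf E\,v(A_1\cup\dots\cup A_j).$$

By submodularity, keeping each element of a set independently with probability $a$ retains, in expectation, at least a fraction $a$ of its rank. Step 2 therefore gives

$$(1-1/k)\,\mathbf E\,v(R)\le F(m)\le\mathbf E\,v(R). \tag{13}$$

Submodularity also makes $F$ and $H$ concave. Both are nondecreasing and vanish at zero, so

$$F(x)\ge\min\{1,x/m\}\,F(m),\qquad H(j)\ge\min\{1,j/m\}\,H(m). \tag{14}$$

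It remains to compare $H(m)=\mathbf E\,v(S)$ with $F(m)$.

*Lower bound.* Let $L=2k^2$ and $\gamma=(\sqrt L+\sqrt2)^{-2}=1/(2(k+1)^2)$. The inclusion probabilities of $R_L$ are at most $Lq_t$. Apply Corollary 2 to the network function of Lemma 3(b). For every $U\subseteq T$ this gives

$$\mathbf E\,v(U\cup A)\ge(1-\gamma)\,v(U)+\gamma\,\mathbf E\,v(U\cup R_L).$$

Replace $A_1,\dots,A_m$ one at a time by independent sets, each equal to a copy of $R_L$ with probability $\gamma$ and empty otherwise. Condition on the other $m-1$ sets at each replacement. The last inequality shows that the expected rank never increases. Hence $H(m)\ge\mathbf E F(L\nu)$, where $\nu$ is binomial with parameters $m$ and $\gamma$.

The variable $\zeta=L\nu/m$ has mean $(k/(k+1))^2\in[1-2/k,\,1]$ and variance at most $L/m=1/k^2$. By (14),

$$H(m)\ge F(m)\big(\mathbf E\zeta-\mathbf E|\zeta-\mathbf E\zeta|\big)\ge(1-3/k)F(m). \tag{15}$$

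*Upper bound.* We use a Poisson interpolation, in the spirit of Calinescu et al. For $0\le x\le m$, let $U_x$ be the union of $R_x$ with a Poisson number of copies of $A$, where that number has mean $m-x$. All of these are independent of each other and of $A$ itself. Differentiation gives

$$\frac{d}{dx}\,\mathbf E\,v(U_x)=\mathbf E\Big[\sum_tq_t\big(v(U_x\cup\{t\})-v(U_x)\big)-\big(v(U_x\cup A)-v(U_x)\big)\Big].$$

By submodularity, the right side is nonnegative. Thus $F(m)\ge\mathbf E H(\nu')$, where $\nu'$ is Poisson with mean $m$. Since $\mathbf E|\nu'-m|\le\sqrt m$, (14) yields

$$F(m)\ge(1-1/\sqrt m)\,H(m)\ge(1-1/k)\,H(m). \tag{16}$$

By (13), (15) and (16), $H(m)$ lies between $(1-4/k)\,\mathbf E\,v(R)$ and $(1+2/k)\,\mathbf E\,v(R)$. ∎

The network structure enters only through (15), and there it cannot be dropped. Take the matroid of Theorem 2(b) with $q_t=1/\ell$, and use a random nonvertical line in Step 3. Every scenario then has rank less than $2md$. The interpolation argument, applied to the random grid, shows that $F(m)\ge(1-e^{-m})d^2$. For fixed $\epsilon$, the list thus errs on this matroid by a factor of order $n^{1/4}$.

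Finally, we extend Theorem 4 to concave objectives. Suppose sink $t$ has the return function $r_{t,\xi_t}$, where the $\xi_t\in\{1,\dots,K\}$ are independent and have rational distributions. Assume that every marginal return $r_{t,j}(z)-r_{t,j}(z-1)$ is nondecreasing in $j$, and put $r_{t,0}=0$. This covers random demand limits, and random market values $V_t$ in the lease model.

**Corollary 3.** *Under these assumptions there is a weighted list of $(nK+1)^{O(\epsilon^{-4})}$ index vectors in $\{0,\dots,K\}^T$ whose average optimal return is within a factor $1\pm\epsilon$ of $\mathbf E\,\mathrm{OPT}(r)$. The list depends only on $\epsilon$ and the distributions of the $\xi_t$. It is valid for every network with integer capacities and every such family of return functions.*

**Proof.** For $B\subseteq T\times\{1,\dots,K\}$, let $j_t(B)$ be the largest $j$ with $(t,j)\in B$, or 0 if there is none. Let $w(B)$ be the optimal return when each sink $t$ has the function $r_{t,j_t(B)}$.

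We first show that $w$ is a network function. Fix $\lambda$, and let $d_{t,j}(\lambda)$ be the count in (10) for $r_{t,j}$. It is nondecreasing in $j$. Add a new sink $(t,j)$ to the expanded network, with an infinite arc from $[t,d_{t,j}(\lambda)]$ when this count is positive. The maximal flow into $B$ is then the integrand of (10) for $w(B)$. As $\lambda$ varies, only finitely many networks arise. Lemma 3(a) therefore applies.

Now let $R$ contain each $(t,j)$ independently with probability $\Pr[\xi_t=j]/\Pr[\xi_t\le j]$, reading $0/0$ as 0. The indices $j_t(R)$ are independent, and a telescoping product shows that $j_t(R)$ has the distribution of $\xi_t$. Hence $\mathbf E\,w(R)=\mathbf E\,\mathrm{OPT}(r)$. Apply Theorem 4 to these $nK$ sinks and list the vectors $(j_t(S))_{t\in T}$. ∎

Each scenario is an ordinary concave allocation problem and can be solved by marginal allocation. Since one list serves all networks with the given sinks, it can be used to compare any number of network designs without being enlarged.
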